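# Instance-optimal Budgets for Pure Exploration in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments that learn personalized policies consume both participants and money, and some interventions cost far more than others. For linear contextual bandits, the existing cost-sensitive sampler-planner has simple regret $\widetilde O(d\sqrt{\gamma/N})$ after $N$ rounds, where $\gamma$ is the ratio of the largest cost to the smallest. It has no general guarantee on what it spends. We give a polynomial-time static planner that removes $\gamma$, respects a prescribed budget, and uses $2N$ offline contexts. For every context distribution, feature map and cost function, its cost of reaching a sufficiently small regret is within a universal constant of that of the best fixed exploration policy. It is also within $O(\log^3K)$ of the cost of every adaptive algorithm, where $K$ is the number of actions per context. We show that this $\log^3K$ gap between fixed and adaptive exploration is attained.

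## 1 Introduction

Contextual bandits model the problem of learning which intervention suits which person. When the data come from a dedicated experiment, only the policy produced at the end is judged. The experimenter then wants the cheapest experiment that produces a good policy.

Consider a clinic comparing reminder messages, phone calls and home visits. A home visit is informative, but its price depends on where the patient lives. If similar patients often live nearby, a distant visit is a poor purchase. If enrolling each patient is itself expensive, the poor purchase may instead be a cheap intervention that teaches little. The right choice for one patient thus depends on the whole population.

Anonymous (n.d.) formulated this problem and proposed S-P_COST, which modifies the sampler-planner S-P of Zanette et al. (2021) to maximize uncertainty per unit cost in each context. Their Theorem 6.1 bounds its simple regret by $\widetilde O(\beta_\delta\sqrt{\gamma d/N})$. With the regularization required there, the confidence radius $\beta_\delta$ is of order at least $\sqrt d$. They leave open whether a cost-aware method can be guaranteed to cost less than earlier methods, and whether planning must look beyond the next sample.

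We make the following contributions:

- We introduce S-P_PRICE, a static method that subtracts a common price for cost from the marginal value of each observation. Its regret is controlled by the best design that the budget can buy, with no factor $\gamma$ (Theorem 6.1).
- We prove lower bounds for every instance, against both fixed policies and adaptive algorithms (Theorem 6.2). At high accuracy, S-P_PRICE is cost-optimal up to a constant in the first comparison and up to $O(\log^3K)$ in the second (Corollary 6.3).
- We construct instances on which adaptivity saves a factor $\Omega(\log^3K)$, so the exponent is exact (Theorem 6.4).
- We show that S-P_COST can cost $\Omega(\gamma)$ times as much as the cost-unaware S-P (Section 5.1).

## 2 Related Work

**Pure exploration in contextual bandits.** Ruan et al. (2021), Zanette et al. (2021) and Zhang et al. (2021) learn exploration policies from contexts alone and obtain worst-case guarantees. We retain the architecture of Zanette et al.: simulate exploration offline, then deploy a mixture of the simulated policies. Li et al. (2022) obtain bounds that depend on the reward gaps. Our bounds depend on the contexts, features and costs, and are worst-case over rewards. Brunskill et al. (2026) give design-dependent upper bounds when the learner can choose its contexts, and Shahverdikondori et al. (2026) characterize the benefit of that choice over finitely many subpopulations. These works count samples rather than action costs.

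**Exploration with costs.** The closest work is Anonymous (n.d.); see also He-Yueya et al. (2025). Wu et al. (2025) and Zeng et al. (2026) study cost-aware identification without a context stream.

**Gaussian width and adaptivity.** Designs that minimize Gaussian width come from Katz-Samuels et al. (2020). Without contexts or costs, Maiti et al. (2026) prove that the width characterizes fixed designs, and Chandak et al. (2026) add offline reward data. Our fixed-policy lower bound adapts the Gaussian-prior argument of Maiti et al. They also show that adaptivity gains only logarithmic factors on several structured action sets, and a polynomial factor on another. Our adaptive lower bound covers every contextual instance. Its loss depends on the number of actions in one context, rather than on the number of policies. Its coupling was inspired by the resampling argument of O'Donnell et al. (2005).

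**Experimental design on streams.** Pronzato & Wang (2020) select observations by thresholding the derivative of a concave design criterion and prove convergence. Our price rule is of this kind. Camilleri et al. (2021) study the trade-off between labels and stream length in best-arm identification.

## 3 Setting

Contexts are i.i.d. from an unknown distribution $\mu$. Each offers at most $K$ actions, where $K\ge2$. Action $a$ in context $s$ has a known feature $\phi(s,a)\in\mathbb R^d$ and a known cost $c(s,a)\ge0$. Its reward is $\phi(s,a)^\top\theta^\star$ plus independent, centered, 1-sub-Gaussian noise. We assume $\|\phi\|\le1$ and $\|\theta^\star\|\le1$. By restricting to a subspace, we may assume $\mathbb E_s\sum_a\phi(s,a)\phi(s,a)^\top\succ0$. An *instance* is a triple $(\mu,\phi,c)$.

Let $V(\pi)$ be the expected reward of a possibly randomized policy. The simple regret of $\hat\pi$ is $\operatorname{Reg}(\hat\pi)=\max_\pi V(\pi)-V(\hat\pi)$.

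Every round costs at least $c_0(s)=\min_ac(s,a)$. We call $\tilde c=c-c_0$ the *surcharge*, and let $\pi_0$ be a policy with zero surcharge. Write
$$\bar c=\mathbb E_sc_0(s),\qquad \tilde c(\pi)=\mathbb E_{s,\,a\sim\pi}\tilde c(s,a),\qquad A_\pi=\mathbb E_{s,\,a\sim\pi}\phi(s,a)\phi(s,a)^\top .$$

An algorithm may adapt to rewards and may stop early, deciding whether to continue before it sees the next context. It is *$(N,B)$-feasible* if, for every $\|\theta^\star\|\le1$, its expected number of rounds is at most $N$ and its expected total surcharge is at most $B$. A *fixed-policy experiment* runs one given policy for a given number of rounds and then applies any decision rule. Competitors of both kinds may know $\mu$.

For $\Sigma\succ0$ and $g\sim\mathcal N(0,I)$, define
$$h(\theta)=\mathbb E_s\max_a\phi(s,a)^\top\theta,\qquad w(\Sigma)=\mathbb E\,h(\Sigma^{-1/2}g),\qquad F(\Sigma)=w(\Sigma)^{-2}.$$
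If $h$ is linear, every policy is optimal. We exclude this case, so $w>0$. Our benchmark is the smallest affordable width:
$$W_\lambda(N,B)=\inf\{w(\lambda I+NA_\pi):N\tilde c(\pi)\le B\},\qquad \mathcal W(b)=\lim_{t\downarrow0}W_t(1,b).$$

**Notation.** We write $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices, $\Phi$ for the standard normal distribution function, and $\beta=\sqrt{\min\{d,2\log K\}}$. The letter $C$ denotes a positive universal constant that may change between occurrences.

## 4 Algorithms

S-P_PRICE consists of a planner and a sampler. It takes a horizon $N$, a surcharge budget $B$, a regularizer $\lambda$, and $2N$ independent offline contexts from $\mu$.

### 4.1 The Priced Planner

The first $N$ offline contexts define empirical versions $\hat h,\hat w,\hat F$ of $h,w,F$. The remaining contexts $s_1,\dots,s_N$ serve as a simulated stream. The planner guesses an attainable value $\tau$ of $\hat F$ and sets the price of cost to $32\tau/B$.

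**Algorithm 1: Priced planner**

1. If $\hat h$ is linear, return $\pi_{\rm mix}=\pi_0$.
2. For each level $\tau=2^k\hat F(\lambda I)$, $k=0,\dots,\lfloor\log_2N\rfloor$, start from $\Sigma_1=\lambda I$. For $m=1,\dots,N$:
   - If $\hat F(\Sigma_m)<\tau$, call the step *active*, put $G_m=\nabla\hat F(\Sigma_m)$, and let
   $$\pi_m(s)\in\arg\max_a\left\{\frac{\phi(s,a)^\top G_m\phi(s,a)}{\tau}-\frac{32\,\tilde c(s,a)}{B}\right\}.$$
   Otherwise let $\pi_m=\pi_0$.
   - Put $\phi_m=\phi(s_m,\pi_m(s_m))$ and $\Sigma_{m+1}=\Sigma_m+\phi_m\phi_m^\top$.
3. Take the largest level with $\hat F(\Sigma_{N+1})\ge\tau$. Return the uniform mixture $\pi_{\rm mix}$ of its policies.

Monte Carlo estimates of the Gaussian expectations suffice, which gives polynomial running time (Appendix A).

### 4.2 The Sampler

We add some uniform exploration to control the ridge bias. The policy $\pi_u$ draws an action uniformly. If its surcharge $\tilde c$ is at most $B/\lambda$, the action is kept with probability $\min\{1,B/(4N\tilde c)\}$. In all other cases $\pi_u$ follows $\pi_0$.

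**Algorithm 2: Budgeted sampler**

1. Run $\pi_e=\frac12\pi_{\rm mix}+\frac12\pi_u$ for $N$ rounds. Substitute $\pi_0$ for any action that would take the total surcharge above $B$.
2. From the observed features $\phi'_n$ and rewards $r'_n$, form $\Sigma'=\lambda I+\sum_n\phi'_n\phi_n'^\top$ and $\hat\theta=\Sigma'^{-1}\sum_n\phi'_nr'_n$.
3. Return the policy $\hat\pi$ that is greedy for $\hat\theta$.

No exploration decision depends on a reward.

## 5 Examples

Both examples use standard Gaussian noise.

### 5.1 A ratio rule can be worse than ignoring costs

Let $d=1$ and $\gamma\ge4$, with two equally likely contexts. The first offers features $\pm1$ at cost $\gamma$ and feature $\sqrt{2/\gamma}$ at cost $1$. The second offers only feature $0$, at cost $\gamma$. Learning amounts to testing the sign of $\theta^\star$, so a fixed policy needs $\Theta(1/(A_\pi\epsilon^2))$ rounds to reach a small worst-case regret $\epsilon$.

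S-P_COST maximizes $\phi^2/c$ and always buys the weak observation, giving $A_\pi=1/\gamma$. It needs $\Theta(\gamma/\epsilon^2)$ rounds and costs $\Theta(\gamma^2/\epsilon^2)$. S-P has $A_\pi=1/2$ and costs only $\Theta(\gamma/\epsilon^2)$. Removing $\gamma$ from the earlier theorem therefore requires a different algorithm.

### 5.2 Action sets at many scales

Let $d=8^J$. To draw a context, choose $j$ uniformly from $\{0,\dots,J-1\}$, and include each $i\in[d]$ in a set $S$ independently with probability $2^{-j}$. The context offers feature $0$ at cost $1/(2J)$, and each basis vector $e_i$, $i\in S$, at cost $1+1/(2J)$.

A fixed policy pays for the largest of exponentially many estimation errors, which multiplies its regret by $\sqrt J$. An adaptive algorithm avoids this factor. Its errors summed over all $J$ scales are also only of the order of the noise level, which saves another factor $J$. Theorem 6.4 makes this precise.

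## 6 Theoretical Guarantees

Our first result is a finite-sample guarantee for every horizon and budget.

**Theorem 6.1 (Priced sampler-planner).** *Let $N\ge2$, $B>0$ and $\delta\in(0,1)$. Set $\lambda=16\log(8dN/\delta)$ and $\xi=\beta d\lambda/N$. S-P_PRICE never spends more than $B$ in surcharges, and the following hold for every $\|\theta^\star\|\le1$.*

*(a) With probability at least $1-\delta$,*
$$\operatorname{Reg}(\hat\pi)\le C\sqrt\lambda\,\big(W_\lambda(N,B)+\xi\big).$$

*(b) If $NA_{\pi_u}\succeq\lambda^2I$, then*
$$\mathbb E\operatorname{Reg}(\hat\pi)\le C\big(W_\lambda(N,B)+\xi\big)+2\delta.$$

*(c) With $\rho=\mathbb E_s\sqrt{\max_a\tilde c(s,a)}$,*
$$W_\lambda(N,B)\le\beta\sqrt{d\left(\frac1N+\frac{\rho^2}{B}\right)}.$$

In particular, $B\ge N\rho^2$ gives regret $\widetilde O(\sqrt{d\min\{d,\log K\}/N})$. This removes the factor $\sqrt\gamma$ from the earlier bound and replaces one factor $\sqrt d$ by $\beta$, still with $O(N)$ offline contexts. The next result shows that $W$ also limits every other method.

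**Theorem 6.2 (Lower bounds for every instance).** *Suppose the noise is standard Gaussian. Let $N\ge2$ and $\Lambda=2d+8\log N$.*

*(a) Every $(N,B)$-feasible fixed-policy experiment satisfies*
$$\sup_{\|\theta^\star\|\le1}\mathbb E\operatorname{Reg}\ge\frac{W_\Lambda(N,B)}{C}-\frac4N.$$

*(b) Every $(N,B)$-feasible algorithm satisfies*
$$\sup_{\|\theta^\star\|\le1}\mathbb E\operatorname{Reg}\ge\frac{W_\Lambda(N,B)}{C\log^{3/2}K}-\frac4N.$$

The two theorems use different regularizers. If some affordable policy has $NA_\pi\succeq\Lambda I$, mixing with it shows that $W_\lambda\le\sqrt2\,W_\Lambda$. From that point on, the bounds agree up to logarithmic factors and the displayed additive terms.

We can now compare total costs. Call an algorithm *$\epsilon$-accurate* if its expected regret is at most $\epsilon$ for every $\|\theta^\star\|\le1$. Its *cost* is the supremum of $\mathbb E\sum_nc(s_n,a_n)$ over these parameters.

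**Corollary 6.3 (Optimal total cost).** *Fix an instance with $0<\bar c<\infty$ and standard Gaussian noise, and put $\mathsf C=\bar c\,\mathcal W(\bar c)^2$. For all sufficiently small $\epsilon$:*

1. *S-P_PRICE with $B=\bar cN$, $\delta=1/N$ and a suitable $N$ is $\epsilon$-accurate and costs at most $C\mathsf C/\epsilon^2$.*
2. *Every $\epsilon$-accurate fixed-policy experiment costs at least $\mathsf C/(C\epsilon^2)$.*
3. *Every $\epsilon$-accurate algorithm costs at least $\mathsf C/(C\epsilon^2\log^3K)$.*

The second item covers every policy that S-P or S-P_COST can output. Up to a constant, S-P_PRICE is therefore never more expensive than these policies at high accuracy. By Section 5.1, it can be cheaper than S-P_COST by a factor $\Omega(\gamma)$. The third item cannot be improved in general.

**Theorem 6.4 (The exponent three is exact).** *For every sufficiently large $K$, there is an instance with at most $K$ actions per context and standard Gaussian noise such that, for all sufficiently small $\epsilon$, an $\epsilon$-accurate adaptive algorithm costs at most $C\mathsf C/(\epsilon^2\log^3K)$.*

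All proofs are in Appendix B.

## 7 Discussion and Conclusion

A one-step rule with a common price suffices to plan a static experiment of near-optimal cost. At high accuracy, reacting to rewards can save at most a further factor of order $\log^3K$, and on some instances it does.

The constant-factor comparison holds below an accuracy threshold that depends on the instance. We have not characterized the optimal regret for budgets so small that the constraint $\|\theta^\star\|\le1$ dominates. A policy drawn with randomness hidden from the adversary is covered by Theorem 6.2(b), but not by part (a). Gap-dependent costs and nonlinear rewards also remain open here.

## References

Anonymous. Resource-efficient pure exploration for contextual bandits. Manuscript under double-blind review, n.d.

E. Brunskill, I. Karmarkar, and Z. Li. Active learning for stochastic contextual linear bandits. *AISTATS*, 2026. arXiv:2605.24803.

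R. Camilleri, Z. Xiong, M. Fazel, L. Jain, and K. Jamieson. Selective sampling for online best-arm identification. *NeurIPS*, 2021.

K. Chandak, V. Tkachuk, X. Tan, and C. Szepesvári. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990, 2026.

E. Even-Dar, S. Mannor, and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*, 2002.

J. He-Yueya et al. Cost-aware near-optimal policy learning. *AAAI*, 2025.

J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *NeurIPS*, 2020.

Z. Li, L. Ratliff, H. Nassif, K. Jamieson, and L. Jain. Instance-optimal PAC algorithms for contextual bandits. *NeurIPS*, 2022.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. *COLT*, 2026. arXiv:2605.15663.

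F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

R. O'Donnell, M. Saks, O. Schramm, and R. Servedio. Every decision tree has an influential variable. *FOCS*, 2005.

L. Pronzato and H. Wang. Sequential online subsampling for thinning experimental designs. arXiv:2004.00792, 2020.

Y. Ruan, J. Yang, and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*, 2021.

M. Shahverdikondori, J. Etesami, and N. Kiyavash. Active context selection improves simple regret in contextual bandits. arXiv:2605.20040, 2026.

J. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 2011.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

S. Vijaykumar. A scale-free density bound for Gaussian maxima. arXiv:2605.29066, 2026.

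D. Wu, C. Shi, R. Zhou, and C. Shen. Cost-aware optimal pairwise pure exploration. *AISTATS*, 2025.

A. Zanette, K. Dong, J. Lee, and E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021.

Q. Zeng, X. Wang, J. Shen, X. Liu, F. Kong, and J. Zuo. Best arm identification in generalized linear bandits via hybrid feedback. arXiv:2605.05745, 2026.

Z. Zhang, X. Ji, and Y. Zhou. Almost optimal batch-regret tradeoff for batch linear contextual bandits. arXiv:2110.08057, 2021.

## A Algorithm Details

### A.1 The design criterion

The function $h$ is convex, Lipschitz and positively homogeneous. The following lemma uses only these properties and nonlinearity, so it also applies to $\hat h$ whenever the planner reaches step 2. Put
$$h_\Sigma(u)=h(\Sigma^{-1/2}u),\qquad H=\mathbb E[\nabla h_\Sigma(g)g^\top].$$

**Lemma A.1.** *Let $\Sigma\succ0$, $w=w(\Sigma)$ and $G=\nabla F(\Sigma)$.*

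*(i) $H$ is symmetric positive semidefinite, $\operatorname{tr}H=w$, and $\mathbb Eh_\Sigma(Mg)\ge\langle H,M\rangle$ for every symmetric $M$.*

*(ii) $h_\Sigma(u)+h_\Sigma(-u)\le\sqrt{2\pi}\,w\|u\|$ for all $u$.*

*(iii) $G=w^{-3}\Sigma^{-1/2}H\Sigma^{-1/2}$. In particular, $F$ is increasing in the semidefinite order and $\langle G,\Sigma\rangle=F(\Sigma)$.*

*(iv) $F(\Sigma_2)\le\langle G,\Sigma_2\rangle$ for every $\Sigma_2\succ0$.*

*(v) If $\Sigma\succeq\lambda I$, $\lambda\ge8$ and $\|\phi\|\le1$, then $\phi^\top G\phi\le F(\Sigma)/\lambda$ and*
$$\phi^\top G\phi\le2\big(F(\Sigma+\phi\phi^\top)-F(\Sigma)\big)+e^{-\lambda/2}F(\Sigma).$$

*Proof.* (i) For a smooth convex Lipschitz function, Gaussian integration by parts identifies $H$ with the expected Hessian. Mollification gives symmetry and positivity in general. Homogeneity and convexity give $h_\Sigma(v)\ge\nabla h_\Sigma(g)^\top v$, with equality at $v=g$. Take $v=Mg$ and average.

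(ii) For a unit vector $e$, Jensen's inequality given $e^\top g$ yields
$$w\ge\mathbb Eh_\Sigma((e^\top g)e)=\frac{h_\Sigma(e)+h_\Sigma(-e)}{\sqrt{2\pi}}.$$

(iii) Put $S=\Sigma^{-1/2}\Sigma_2\Sigma^{-1/2}$. By (i),
$$w(\Sigma_2)=\mathbb Eh_\Sigma(S^{-1/2}g)\ge\langle H,S^{-1/2}\rangle,\tag{1}$$
with equality at $\Sigma_2=\Sigma$. Both sides are smooth in $\Sigma_2$, the left because the Gaussian density is smooth in its covariance. Their gradients therefore agree at $\Sigma$, and $\nabla w=-\frac12\Sigma^{-1/2}H\Sigma^{-1/2}$.

(iv) In an eigenbasis of $S$, the diagonal of $H/w$ is a probability vector. Jensen's inequality and (1) give $w(\Sigma_2)\ge w(\langle H,S\rangle/w)^{-1/2}$. This rearranges to the claim.

(v) Write $\Sigma^{-1/2}\phi=\sqrt z\,e$ with $\|e\|=1$ and $z\le1/\lambda$. Then $\phi^\top G\phi=z\,e^\top He/w^3\le F(\Sigma)/\lambda$.

Let $\psi(t)=\mathbb E[h_\Sigma(g)\mid e^\top g=t]$. This function is convex, and by (ii) the measure $\psi''$ has mass at most $\sqrt{2\pi}\,w$. For a standard normal scalar $\zeta$, the function $k(r)=\mathbb E\psi(r\zeta)$ is convex, with
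$$k'(r)=\mathbb E[\zeta\psi'(r\zeta)]=\int\Phi'(t/r)\,\psi''(dt)\ge0,\qquad k'(1)=e^\top He.$$
Take $r=(1+z)^{-1/2}$, so that $k(r)=w(\Sigma+\phi\phi^\top)$. For $|t|\le\sqrt\lambda$ we have $\Phi'(t/r)\ge\exp(-1/2)\Phi'(t)$. The region $|t|>\sqrt\lambda$ contributes at most $w\exp(-\lambda/2)$ to $k'(1)$. Hence
$$k'(r)\ge\exp(-1/2)\big(e^\top He-w\exp(-\lambda/2)\big)_+.$$
Also $1-r\ge\frac z2(1+z)^{-3/2}$. Convexity of $x\mapsto x^{-2}$ and of $k$ now gives
$$F(\Sigma+\phi\phi^\top)-F(\Sigma)\ge\frac{2(1-r)k'(r)}{w^3}\ge\frac{z}{2w^3}\big(e^\top He-w\exp(-\lambda/2)\big)_+,$$
where we used $(9/8)^{-3/2}\exp(-1/2)>1/2$. ∎

### A.2 Computation

For independent standard Gaussian vectors $g,g'$, the matrix $H$ associated with $\hat h$ equals $\mathbb E[(\nabla\hat h_\Sigma(g)-\nabla\hat h_\Sigma(g'))g^\top]$. Each gradient is computed by maximizing over the actions in the $N$ stored contexts. By Lemma A.1(ii), two gradients differ in norm by at most $\sqrt{2\pi}\,\hat w$. Each entry of the integrand thus has sub-Gaussian scale $O(\hat w)$, and $\hat w=\operatorname{tr}H$.

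Polynomially many draws in $d$, $N$ and $\log(1/\delta)$ therefore estimate every required value of $\hat F$ within one percent, and every active score within $1/(\lambda N)$ uniformly over $\|\phi\|\le1$. The total failure probability is at most $\delta/4$. In this implementation, a run succeeds and switches permanently to $\pi_0$ when its estimate first reaches $\tau$.

The chosen actions lose at most $2/\lambda<0.05$ in total score over a run, and the surcharge cap in (3) below at most doubles. The numerical margins in Steps 1 and 2 of the proof absorb these errors, so only the universal constants change. We present the proof with exact expectations.

## B Proofs of Theoretical Results

### B.1 The Priced Sampler-Planner

We use two standard tools.

**Lemma B.1.** *Let $0\preceq X_n\preceq I$ be a finite adapted sequence of $d\times d$ matrices, with conditional means $\bar X_n$ given the past. For $L>0$, each of the following fails with probability at most $de^{-L}$:*
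$$\sum X_n\preceq2\sum\bar X_n+LI,\qquad\sum\bar X_n\preceq2\sum X_n+2LI.$$

*Proof.* We have $\log\mathbb E_{n-1}e^{tX_n}\preceq(e^t-1)\bar X_n$. The trace supermartingale of Tropp (2011) then gives $\mathbb E\operatorname{tr}\exp(t\sum X_n-(e^t-1)\sum\bar X_n)\le d$. Apply Markov's inequality with $t=\pm1$. ∎

**Lemma B.2 (Talagrand's comparison; Vershynin, 2018, Section 8.6).** *Suppose $\mathbb Ee^{v^\top\zeta}\le e^{\|v\|^2/2}$ for all $v$, and let $q$ be a seminorm with $q(v)\le\sigma\|v\|$. Then $\mathbb Eq(\zeta)\le C\,\mathbb Eq(g)$. Moreover, $q(\zeta)\le C(\mathbb Eq(g)+t\sigma)$ with probability at least $1-2e^{-t^2}$.*

Put $f_s(\theta)=\max_{a,a'}(\phi(s,a)-\phi(s,a'))^\top\theta$ and $f=\mathbb E_sf_s$. These are 2-Lipschitz seminorms, $f(\theta)=h(\theta)+h(-\theta)$, and $\mathbb Ef(\Sigma^{-1/2}g)=2w(\Sigma)$.

**Lemma B.3.** *With probability at least $1-\delta/4$, every $\Sigma\succeq\lambda I$ satisfies $w(\Sigma)\le2\hat w(\Sigma)+C\xi$ and $\hat w(\Sigma)\le2w(\Sigma)+C\xi$.*

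*Proof.* Let $D=2\beta+2$. The ball of radius $\sqrt d+1$ has a $1/N$-net of log-cardinality at most $Cd\lambda$. Apply the scalar case of Lemma B.1 to $\min\{f_s(\theta),D\}/D$ at each net point, and extend by the Lipschitz property. With probability at least $1-\delta/4$, throughout this ball, the population and empirical means of $\min\{f_s(\theta),D\}$ are each at most twice the other plus $C\xi$.

Now take $\theta=\Sigma^{-1/2}g$. It leaves the ball with probability at most $e^{-\lambda/2}$. For every $s$, the variable $f_s(\theta)$ has mean at most $2\beta$ and is $2/\sqrt\lambda$-Lipschitz in $g$. Gaussian concentration gives
$$\mathbb E(f_s(\theta)-D)_+\le\int_2^\infty e^{-\lambda t^2/8}\,dt\le e^{-\lambda/2}.$$
Average the uniform comparison over $\theta$ and use $(D+1)e^{-\lambda/2}\le C\xi$. ∎

**Proof of Theorem 6.1.** Fix a policy $\pi^\circ$ with $N\tilde c(\pi^\circ)\le B$ such that $\Sigma^\circ=\lambda I+NA_{\pi^\circ}$ has $w(\Sigma^\circ)\le2W_\lambda(N,B)$. Condition on the contexts that define $\hat h$, and suppose first that $\hat h$ is nonlinear.

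We apply Lemma B.1 with $L=\lambda/8$, three times per level and twice for the sampler. These are at most $5N$ applications, so all their conclusions hold with probability at least $1-\delta/4$. We work on this event and that of Lemma B.3.

*Step 1: every level is affordable.* Fix $\tau$. Let $u_m=\phi_m^\top G_m\phi_m/\tau$ on active steps, and $u_m=0$ otherwise. By Lemma A.1, the active steps form an initial segment, $0\le u_m\le1/\lambda$, and $\hat F\le(1+1/\lambda)\tau$ just after the last active step. Telescoping Lemma A.1(v) gives
$$\sum_mu_m\le2(1+1/\lambda)+Ne^{-\lambda/2}\le3.\tag{2}$$
The action of $\pi_0$ has nonnegative score, so the maximizing action does too. Consequently,
$$\tilde c(s,\pi_m(s))\le\frac B{32\lambda}\ \text{ for all }s,\qquad\sum_m\tilde c(s_m,\pi_m(s_m))\le\frac{3B}{32}.\tag{3}$$
The policy $\pi_m$ is determined before $s_m$ is read. Lemma B.1 therefore gives
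$$\sum_m\tilde c(\pi_m)\le\frac{3B}{16}+\frac B{128}\le\frac B4,\qquad\Sigma_{N+1}\preceq2\lambda I+2\sum_mA_{\pi_m}.\tag{4}$$

*Step 2: a high level succeeds.* Suppose $\tau\le\hat F(\Sigma^\circ)/41$. On an active step, $\lambda\operatorname{tr}G_m\le\langle G_m,\Sigma_m\rangle<\tau$. By Lemma A.1(iv),
$$N\langle G_m,A_{\pi^\circ}\rangle=\langle G_m,\Sigma^\circ\rangle-\lambda\operatorname{tr}G_m\ge40\tau.$$
Thus $\pi^\circ$ has expected score at least $(40-32)/N$. Since $\pi_m$ maximizes the score, $\mathbb E_{m-1}u_m\ge8/N$.

If this level failed, all $N$ steps would be active, and these conditional means would sum to at least $8$. But Lemma B.1 and (2) bound their sum by $6+1/4$. Hence the level succeeds.

The lowest level always succeeds, consecutive levels differ by a factor of two, and $\hat F(\Sigma^\circ)\le N\hat F(\lambda I)$. The selected level therefore satisfies $\tau\ge\hat F(\Sigma^\circ)/82$.

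*Step 3: the sampler reproduces the design.* Consider the sampler without substitutions. Its surcharges are each at most $B/\lambda$, and their expected total is at most $B/4$. By Lemma B.1 their total is at most $B/2+B/8$, so no substitution is needed. Lemma B.1 also gives $\lambda I+NA_{\pi_e}\preceq2\Sigma'$. Together with (4), this yields
$$\Sigma_{N+1}\preceq8\Sigma',\qquad NA_{\pi_u}\preceq4\Sigma'.$$
Thus $\hat F(\Sigma')\ge\hat F(\Sigma^\circ)/656$, and so $\hat w(\Sigma')\le26\,\hat w(\Sigma^\circ)$. If $\hat h$ is linear, the last inequality is trivial and the bounds on surcharges and $A_{\pi_u}$ hold as before. In both cases, Lemma B.3 gives
$$w(\Sigma')\le C\big(W_\lambda(N,B)+\xi\big).\tag{5}$$

*Step 4: from width to regret.* Greediness implies $\operatorname{Reg}(\hat\pi)\le f(\hat\theta-\theta^\star)$. Let $\eta_n$ be the reward noise, and put $q(v)=f(\Sigma'^{-1/2}v)$ and $\zeta=\Sigma'^{-1/2}\sum_n\phi'_n\eta_n$. Then
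$$\operatorname{Reg}(\hat\pi)\le q(\zeta)+q(\lambda\Sigma'^{-1/2}\theta^\star).$$
Given all contexts and actions, $\zeta$ satisfies the hypothesis of Lemma B.2. We have $\mathbb Eq(g)=2w(\Sigma')$, and Lemma A.1(ii) allows $\sigma=\sqrt{2\pi}\,w(\Sigma')$.

Since $\|\lambda\Sigma'^{-1/2}\theta^\star\|\le\sqrt\lambda$, part (a) follows from (5) with $t=\sqrt{\log(8/\delta)}$. Under the hypothesis of (b), this norm is at most $2$. The expectation bound in Lemma B.2 then proves (b), because the regret is at most $2$ on the exceptional event.

*Step 5: the explicit bound.* We may assume $\rho<\infty$. Let
$$p(s)=\min\Big\{1,\ \frac{B}{N\rho\sqrt{\max_a\tilde c(s,a)}}\Big\},$$
with value $1$ when the denominator vanishes. Following any policy with probability $p(s)$, and $\pi_0$ otherwise, is affordable.

Let $A$ maximize $\log\det(\lambda I+A)$ over the closure of the convex set of matrices $N\mathbb E_{s,a\sim\pi}[p(s)\phi\phi^\top]$, and put $\Sigma=\lambda I+A$. First-order optimality, as in the Kiefer–Wolfowitz theorem, gives
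$$N\,\mathbb E_s\big[p(s)\max_a\|\phi(s,a)\|^2_{\Sigma^{-1}}\big]\le\langle\Sigma^{-1},A\rangle\le d.$$
By monotonicity, the standard bounds on a Gaussian maximum, and Cauchy–Schwarz,
$$W_\lambda(N,B)\le w(\Sigma)\le\beta\,\mathbb E_s\max_a\|\phi(s,a)\|_{\Sigma^{-1}}\le\beta\sqrt{d\,\mathbb E_s[1/p(s)]/N}.$$
Finally, $\mathbb E_s[1/p(s)]\le1+N\rho^2/B$. ∎

### B.2 Lower Bounds

We need the fact that a maximum of $K$ centered Gaussians cannot be nearly constant relative to its mean. Scale-free density bounds of this kind appear in Vijaykumar (2026). For completeness, we give a proof by the method of Nazarov (2003).

**Lemma B.4.** *Let $Y=\max_{a\le K}x_a^\top g$, $D=2+4\log K$ and $\alpha=1/(32D)$. Then $\mathbb E|Y-v|\ge\alpha\,\mathbb EY$ for every real $v$.*

*Proof.* Repeated and zero vectors do not affect the law of $Y$ on $(0,\infty)$, so discard them when computing its density $p$ there. For $t>0$, set
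$$r_a=t/\|x_a\|,\qquad q_a=\mathbb P(x_b^\top g<t\text{ for all }b\ne a\mid x_a^\top g=t).$$
Then $tp(t)=\sum_ar_a\Phi'(r_a)q_a$. The set
$$\{z+\ell x_a:\ \ell>0,\ x_a^\top z=t,\ x_b^\top z<t\text{ for }b\ne a\}$$
has Gaussian measure $\Phi(-r_a)q_a$. These sets are disjoint, because $z$ is the projection of $z+\ell x_a$ onto the polyhedron $\{y:\max_bx_b^\top y\le t\}$, and $z$ determines $a$. Hence $\sum_a\Phi(-r_a)q_a\le1$.

By Mills' inequality $r\Phi'(r)\le(1+r^2)\Phi(-r)$, the terms with $r_a^2\le4\log K$ contribute at most $1+4\log K$ to $tp(t)$. Each other term is at most $e^{-r_a^2/4}\le1/K$. Thus $tp(t)\le D$.

Note that $\mathbb EY\ge0$. If $v\le\mathbb EY/2$, the claim follows from Jensen's inequality. Otherwise the density bound gives $\mathbb P(|Y-v|\le v/(8D))\le1/2$, so $\mathbb E|Y-v|\ge v/(16D)\ge\alpha\,\mathbb EY$. ∎

**Proof of Theorem 6.2.** *Reduction to a Gaussian prior.* Stop the algorithm after at most $N^2$ rounds. By Markov's inequality, this increases its worst-case regret on the unit ball by at most $2/N$.

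We use a prior $\theta^\star=\kappa\Sigma^{-1/2}u$, with $u\sim\mathcal N(0,I)$, $0<\kappa\le1$ and $\Sigma\succeq\Lambda I$. Since $\sqrt\Lambda\ge\sqrt d+2\sqrt{\log N}$, we have $\mathbb P(\|\theta^\star\|>1)\le N^{-2}$. Regret is at most $2\|\theta^\star\|$, so by Cauchy–Schwarz this event contributes at most $2/N$ to the Bayes regret. It remains to bound the Bayes regret from below.

Let $\hat A$ be the sum of the observed matrices $\phi\phi^\top$, and put $\tilde A=\Sigma^{-1/2}\hat A\Sigma^{-1/2}$. Given the full history, including internal randomness, $u$ is Gaussian with some mean $\bar u$ and covariance $Q=(I+\kappa^2\tilde A)^{-1}$. This holds for adaptive sampling and stopping, since those decisions contribute likelihood factors that do not involve $u$.

*(a)* Suppose the experiment runs $\pi$ for $n\le N$ rounds. Take $\kappa=1$ and $\Sigma=\Lambda I+nA_\pi$. Padding with $\pi_0$ shows that $w(\Sigma)\ge W_\Lambda(N,B)$.

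By Lemma B.1, $\tilde A\preceq2I$ with probability at least $1-de^{-\Lambda}\ge1/2$. The design is independent of $u$, so given the design, $\bar u\sim\mathcal N(0,I-Q)$. On the event above, $I-Q\preceq\frac23I$. Given the design, any output then has expected value at most $\mathbb Eh_\Sigma(\bar u)\le\sqrt{2/3}\,w(\Sigma)$ by Jensen's inequality, whereas the expected optimal value is $w(\Sigma)$. The Bayes regret is therefore at least $\frac12(1-\sqrt{2/3})\,w(\Sigma)$.

*(b) Step 1: choice of prior.* Let $A^\star$ maximize $F(\Lambda I+A)$ over the closure of the convex set $\{NA_\pi:N\tilde c(\pi)\le B\}$. Put $\Sigma=\Lambda I+A^\star$ and $w=w(\Sigma)=W_\Lambda(N,B)$, and let $G,H$ be as in Lemma A.1. First-order optimality gives $\langle G,NA_\pi\rangle\le\langle G,A^\star\rangle$ for every affordable $\pi$.

Fix a parameter in the unit ball and let $T$ be the number of rounds. Since $\{T\ge n\}$ is independent of $s_n$, the formula
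$$\pi(a\mid s)=\frac1N\sum_n\mathbb P(T\ge n,\ a_n=a\mid s_n=s)+\Big(1-\frac{\mathbb ET}N\Big)\pi_0(a\mid s)$$
defines a policy. It is affordable, and $\mathbb E[\hat A\mid\theta^\star]\preceq NA_\pi$. Parameters outside the ball contribute at most $N^{-2}\cdot N^2I$ to $\mathbb E\hat A$. Thus $\langle G,\mathbb E\hat A\rangle\le\langle G,A^\star+I\rangle\le\langle G,\Sigma\rangle$, that is,
$$\langle H,\mathbb E\tilde A\rangle\le w.$$
Put $R=\mathbb EQ^{1/2}$. Since $Q^{1/2}\succeq I-\kappa^2\tilde A/2$, Lemma A.1(i) gives
$$\mathbb Eh_\Sigma(Rg)\ge\langle H,R\rangle\ge(1-\kappa^2/2)\,w.\tag{6}$$

*Step 2: conditioning on the posterior residual.* Write
$$u=\bar u+Q^{1/2}g.$$
The vector $g$ so defined is standard Gaussian and independent of the history.

Fix a test context $s$. Let $x_a=\Sigma^{-1/2}\phi(s,a)$, and let $\hat a$ be the recommended action, whose randomization we include in the history. Define
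$$w_s=\mathbb E\max_ax_a^\top u,\quad v_s=\mathbb Ex_{\hat a}^\top\bar u,\quad b_s=\mathbb E[Q^{1/2}x_{\hat a}],\quad y_s=\mathbb E\max_ax_a^\top Rg.$$
The Bayes regret in this context is $\kappa(w_s-v_s)$.

We bound $\mathbb E[\max_ax_a^\top u\mid g]$ from below in two ways. By Jensen's inequality and $\mathbb E\bar u=0$, it is at least $\max_ax_a^\top Rg$. By choosing $a=\hat a$, it is at least $v_s+b_s^\top g$. Take the larger bound, subtract the centered variable $b_s^\top g$, and average. With $Y_s=\max_a(Rx_a-b_s)^\top g$, which has mean $y_s$, we obtain
$$w_s\ge\mathbb E\max\{Y_s,v_s\}=\tfrac12\big(y_s+v_s+\mathbb E|Y_s-v_s|\big).$$
Lemma B.4 now gives
$$w_s-v_s\ge(1+\alpha)y_s-w_s.$$

*Step 3: averaging over contexts.* We have $\mathbb E_sw_s=w$, and (6) bounds $\mathbb E_sy_s$ from below. With $\kappa^2=\alpha/2$, the Bayes regret is at least
$$\kappa\big[(1+\alpha)(1-\alpha/4)-1\big]w\ge\frac{\alpha^{3/2}}{2\sqrt2}\,w\ge\frac{w}{C\log^{3/2}K}.\qquad∎$$

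**Proof of Corollary 6.3.** Take $B=\bar cN$ and $\delta=1/N$. As $N\to\infty$, we have $B/\lambda\to\infty$, and $A_{\pi_u}$ converges to a positive definite matrix. Hence $\mathcal W(\bar c)$ is finite, and the hypothesis of Theorem 6.1(b) eventually holds. Also $\mathcal W(\bar c)\ge w(2I)>0$.

By homogeneity,
$$\sqrt N\,W_\lambda(N,\bar cN)=W_{\lambda/N}(1,\bar c)\longrightarrow\mathcal W(\bar c),$$
and the same holds with $\Lambda$. The additive terms in both theorems are $o(N^{-1/2})$. S-P_PRICE costs at most $2\bar cN$, so taking $N=\lceil C\mathcal W(\bar c)^2/\epsilon^2\rceil$ proves the first item.

By Wald's identity, an algorithm of cost at most $\bar cN$ is $(N,\bar cN)$-feasible. Apply Theorem 6.2(a) with $N=\lfloor\mathcal W(\bar c)^2/(C\epsilon^2)\rfloor$, and Theorem 6.2(b) with $N=\lfloor\mathcal W(\bar c)^2/(C\epsilon^2\log^3K)\rfloor$. For large enough $C$ and small enough $\epsilon$, the regret exceeds $\epsilon$ in each case. ∎

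### B.3 Tightness of the Adaptive Bound

**Proof of Theorem 6.4.** Use the instance of Section 5.2, with $J$ the largest integer such that $8^J+1\le K$. Here $\bar c=1/(2J)$, and each basis vector, or *arm*, has surcharge $1$.

*Step 1: the benchmark.* A policy with $\tilde c(\pi)\le\bar c$ has a diagonal matrix $A_\pi$ of trace at most $\bar c$. At least $d/2$ diagonal entries are at most $2\bar c/d$. Given $j$, the number of these arms in $S$ is binomial with mean at least $4^J$, so it is at least $2^J$ with probability at least $1/2$. The expected maximum of $2^J$ independent standard Gaussians is at least $\sqrt J/C$. Therefore
$$\mathcal W(\bar c)\ge\sqrt{Jd/\bar c}\,/C,\qquad\mathsf C\ge Jd/C.\tag{7}$$

*Step 2: an adaptive algorithm.* We use a halving schedule in the style of median elimination (Even-Dar et al., 2002). Let $B\ge8d$ be an integer, $N=2JB$ and $\sigma=\sqrt{d/B}$. Pull arms only when $S=[d]$, and otherwise play feature $0$.

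Start with $R_0=[d]$. At stage $k=0,\dots,J$, pull each arm of $R_k$ exactly $n_k=\lfloor(3/2)^kB/(4d)\rfloor$ times. The sample means of this stage are
$$y_{k,i}=\theta^\star_i+\sigma_kg_{k,i},\qquad\sigma_k=n_k^{-1/2}\le C(2/3)^{k/2}\sigma,$$
with independent standard normal $g_{k,i}$. For $k<J$, let $R_{k+1}$ be the half of $R_k$ with the largest sample means.

There are at most $\frac B4\sum_k(3/4)^k\le B$ pulls, so the total cost over $N$ rounds is at most $2B$. At least $B$ of these rounds have $S=[d]$, except with probability $e^{-B/4}$. We may therefore analyze the completed schedule and add $2e^{-B/4}$ to the regret.

Put $z=4\sqrt J$. Give arm $i$ the index $y_{J,i}-z\sigma_J$ if $i\in R_J$, and $y_{0,i}-z\sigma_0$ otherwise. Give feature $0$ the index $0$. The output policy chooses the available action of largest index.

For an independent test context $S$, let $M_k=\max_{i\in S\cap R_k}\theta_i^\star$, with $\max\emptyset=-\infty$. Set
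$$\Delta=\sum_{k\in\{0,J\}}\sum_{i\in R_k}\sigma_k(|g_{k,i}|-z)_+.$$
An index computed at stage $k$ lies between $\theta_i^\star-2z\sigma_k-\Delta$ and $\theta_i^\star+\Delta$. The regret is zero if $S$ is empty, and otherwise is at most
$$\min\{M_0-M_J+2z\sigma_J,\ 2z\sigma_0\}+2\Delta.\tag{8}$$
Both $z\sigma_J$ and $\mathbb E\Delta\le2d\sigma_0e^{-8J}$ are at most $C\sigma/J$.

*Step 3: a likely event.* Condition on $R_k$ for $k<J$. Its size $n$ is at least $4^J$. Let $q$ be its $(n/4)$-th largest true mean, and define
$$U_k=\{i\in R_k:\theta_i^\star\ge q,\ y_{k,i}>q+\sigma_k\}.$$
At most $n/4+\#\{i\in R_k:g_{k,i}>1\}$ arms have $y_{k,i}>q+\sigma_k$. Since $\Phi(-1)<1/4$, Hoeffding's inequality shows that $U_k\subseteq R_{k+1}$ except with probability $e^{-n/C}$.

Each of the top $n/4$ arms belongs to $U_k$ independently, with probability at least $\Phi(-1)>0.15$. Hence $\mathbb P(S\cap U_k=\emptyset)\le(1-0.15\cdot2^{-J})^{n/4}$.

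Let $\mathcal E$ be the event that $U_k\subseteq R_{k+1}$ and $S\cap U_k\ne\emptyset$ for all $k<J$. Then $\mathbb P(\mathcal E^c)\le2Je^{-2^J/C}$, so $2z\sigma_0\,\mathbb P(\mathcal E^c)\le C\sigma/J$.

*Step 4: the loss in one stage.* Continue to condition on $R_k$. For $t\ge q$, let $m_t$ be the number of arms in $R_k$ with mean above $t$, and let $Z_t$ be the number of them in $S$. On $\mathcal E$ we have $M_{k+1}\ge q$, and
$$M_k-M_{k+1}\le\int_q^\infty\mathbf 1\{Z_t\ge1\text{ and none of these }Z_t\text{ arms is in }U_k\}\,dt.$$
Each such arm misses $U_k$ independently, with probability at most $p_t=\Phi(1-(t-q)/\sigma_k)<0.85$. Given $j$, the count $Z_t$ is binomial with parameters $m_t$ and $2^{-j}$. The expectation of the integrand is therefore at most
$$p_t\,\mathbb E\big[Z_t\,0.85^{Z_t-1}\big]=\frac{p_t}J\sum_{j=0}^{J-1}m_t2^{-j}(1-0.15\cdot2^{-j})^{m_t-1}\le\frac{Cp_t}J.$$
The last step holds because the sum of $xe^{-0.15x}$ over any geometric sequence of ratio two is bounded by a universal constant.

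Since $\int_q^\infty p_t\,dt\le C\sigma_k$, we obtain $\mathbb E[(M_k-M_{k+1})\mathbf 1_{\mathcal E}]\le C\sigma_k/J$. Summing over $k$ and using (8) gives, for every $\|\theta^\star\|\le1$,
$$\mathbb E\operatorname{Reg}\le\frac CJ\sqrt{\frac dB}+2e^{-B/4}.$$
For small $\epsilon$, a cost of $Cd/(J^2\epsilon^2)$ therefore suffices. By (7), this is at most $C\mathsf C/(J^3\epsilon^2)$, and $J=\Theta(\log K)$. ∎
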